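# Adaptive Weak Submodular Maximization under Hard Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Many sequential selection problems in machine learning have utilities that are stochastic and only approximately submodular. If the adaptive submodularity ratio is $\alpha$, a greedy policy earns a $1-e^{-\alpha}$ fraction of the optimum, provided the budget need only hold in expectation. For a budget that must always hold, guarantees with non-uniform costs have been available only at $\alpha=1$. We determine the approximability of this problem, on $n$ items, for every fixed $\alpha\in(0,1)$.

First, we consider independent stochastic item costs. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best factor achievable in polynomial time is $\exp\big(\Theta(\sqrt{\ln(1/\alpha)\ln n})\big)$. Next, we consider deterministic costs, where the best factor is $\Theta(\alpha^{-1}\log n)$. Thus any fixed departure from adaptive submodularity rules out a constant factor. Moreover, randomness in the costs, which loses only a constant at $\alpha=1$, now loses more than any power of $\log n$.

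The upper bounds compare a greedy run with its own earlier stages at many time scales. The lower bounds combine a function in which nearly worthless items make another item valuable with advice that is NP-hard to obtain cheaply.

## 1. Introduction

Selecting items one at a time, under a budget and with feedback, is a basic task in viral marketing, active learning and feature acquisition. Greedy policies perform well when the utility is *adaptive submodular* (Golovin and Krause, 2011). Many natural utilities are not. Building on Das and Kempe (2018), Fujii and Sakaue (2019) therefore introduced the *adaptive submodularity ratio* $\alpha$. They showed that under a cardinality constraint the greedy guarantee degrades smoothly, to $1-e^{-\alpha}$.

In practice, items have unequal and often uncertain costs. Parthasarathy (2020) gave two kinds of guarantee for this setting. For every $\alpha$, the fraction $1-e^{-\alpha}$ remains achievable if the budget holds in expectation. For $\alpha=1$, a constant fraction is achievable under a *hard* budget, which must hold with probability one. That work leaves open the combination of $\alpha<1$ with a hard budget.

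One might expect a constant depending on $\alpha$. The standard argument charges the item that does not fit to the best single item. When $\alpha<1$, however, an item can become valuable after other items have been selected, and by then there may be no room for it. We show that no efficient policy overcomes this difficulty, and we quantify the loss.

### 1.1. Our Contributions

A policy achieves *factor* $\rho\ge1$ if its expected utility is at least $1/\rho$ times that of an optimal policy. Write $a=\ln(1/\alpha)$. In the table, $\alpha$ is fixed, $n\to\infty$, and the constants in $\Theta(\cdot)$ are absolute. The two $\Theta$ entries are new. The others are in Parthasarathy (2020).

| Budget | $\alpha=1$ | $0<\alpha<1$ |
|---|---|---|
| In expectation | $e/(e-1)$ | $1/(1-e^{-\alpha})$ |
| Hard, deterministic costs | $O(1)$ | $\Theta(\alpha^{-1}\log n)$ |
| Hard, stochastic costs | $O(1)$ | $\exp(\Theta(\sqrt{a\ln n}))$ |

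**1) Adaptive Weak Submodular Function + Stochastic Knapsack:** The PADDED-MIX policy achieves factor $72\alpha^{-3}\exp(\sqrt{2a\ln n})$ without knowing $\alpha$ (Theorem 3). For every fixed $\alpha<1$, the factor $\exp(\frac17\sqrt{a\ln n})$ is hard (Theorem 15). We do not determine the constant in the exponent.

**Significance:** To our knowledge, these are the first nontrivial bounds for this problem. Independent random costs admit constant factors for linear utilities (Dean et al., 2008) and for adaptive submodular utilities (Parthasarathy, 2020). Already at $\alpha=0.999$ they do not admit a polylogarithmic one.

**2) Adaptive Weak Submodular Function + Deterministic Knapsack:** The STOP-MIX policy achieves factor $(6\log_2n+2\log_2(1/\alpha)+50)/\alpha$ (Theorem 7). For every fixed $\alpha<1$, the factor $(\log_2n)/(9\alpha)$ is hard (Theorem 12).

**Significance:** The bounds match in both $n$ and $\alpha$, and they separate deterministic from stochastic costs. Later adaptive knapsack guarantees relax monotonicity but keep adaptive submodularity (Amanatidis et al., 2022; Tang, 2021; Tang and Yuan, 2022). Without feedback, constant factors are known for knapsacks under a stronger, element-wise ratio (Gong et al., 2021). They are also known for matroids under the Das–Kempe ratio (Chen et al., 2018), although plain greedy fails there (Ward and Feldman, 2026). Our lower bounds apply to all efficient policies.

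**3) Multi-scale Differential Analysis:** We start from the continuous-time view of greedy in Parthasarathy (2020), and apply weak submodularity to the continuation of the greedy run itself. This limits how fast a large item can gain value. It also shows that rare events which can be detected cheaply carry little utility. For the lower bounds, we build an *amplifier* in which a large item does gain value at roughly this rate.

### 1.2. Applications

Fujii and Sakaue (2019) prove $\alpha\ge1/2$ for bipartite influence maximization in the triggering model. They also bound $\alpha$ by a least eigenvalue for adaptive feature selection. Our policies apply to both problems under hard budgets. Our lower bounds concern the whole function class, so they show that a constant factor for either application must use more than the value of $\alpha$. Alternatively, a little extra capacity restores a constant factor (Remark 6).

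## 2. Preliminaries

**Adaptive Stochastic Optimization:** We use the model of Parthasarathy (2020). The ground set $E$ has $n$ items. Selecting $e$ reveals a state $S(e)$ and a cost $C(e)>0$. States may be correlated. Costs are independent of each other and of $S$. All distributions are known and have finite support. The utility of $A\subseteq E$ is $f(A)=F(A,S)\ge0$.

**Problem Formulation:** The capacity is $1$. If a selected item takes the total cost above $1$, it is discarded and the run ends. Let $A(\pi)$ be the set retained by policy $\pi$, let $f(\pi)=f(A(\pi))$, and let $\mathrm{OPT}=\max_\pi\mathbf E[f(\pi)]$. Policies may react to both states and costs.

**Adaptive Functions:** A subrealization $\varphi$ assigns states to a set $dom(\varphi)$ and satisfies $\Pr[\varphi\subseteq S]>0$. Inside set functions we write $\varphi$ for $dom(\varphi)$. Let
$$\Delta(e|\varphi)=\mathbf E[f(\varphi\cup\{e\})-f(\varphi)\mid\varphi\subseteq S],$$
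which is $0$ for $e\in dom(\varphi)$. Our policies access $f$ through an exact oracle for $\Delta$.

**Definition 1 (Fujii and Sakaue, 2019; Parthasarathy, 2020)** *The function $f$ is adaptive weak submodular with ratio $\alpha\in(0,1]$, or $\alpha$-weak, if $\mathbf E[f(\emptyset)]=0$, every $\Delta(e|\varphi)$ is non-negative, and*
$$\alpha\,\mathbf E[f(\varphi\cup A(\pi))-f(\varphi)\mid\varphi\subseteq S]\le\sum_{e}\Pr[e\in A(\pi)\mid\varphi\subseteq S]\,\Delta(e|\varphi)\tag{1}$$
*for every $\varphi$ and every deterministic policy $\pi$ that sees only states and has no capacity limit.*

The case $\alpha=1$ is adaptive submodularity: $\Delta(e|\varphi)$ does not increase as $\varphi$ grows (Fujii and Sakaue, 2019, Proposition 1). By fixing costs and coin tosses and then averaging, (1) extends to all policies. Policies that we use only for comparison may ignore the capacity.

**Observations:** An *observation* $\Psi$ is the final subrealization of a deterministic policy that sees only states. For each possible value $\varphi$, the events $\Psi=\varphi$ and $\varphi\subseteq S$ coincide. Hence (1) can be applied conditionally on $\Psi$. A union of observations is an observation.

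**Greedy Runs:** Let $\mu(e)=\mathbf E[\min\{C(e),1\}]$ and $p(e)=\Pr[C(e)\le1]$. The policy SINGLETON selects one item maximizing $p(e)\Delta(e|\emptyset)$. Call its expected utility $M$.

Given $\lambda$ and $\eta\ge0$, call the items of $L=\{e:\mu(e)\le\lambda\}$ *light* and the others *heavy*. Give $e$ the weight $d(e)=\mu(e)+\eta$, and extend weights and costs additively to sets. Start from $\varphi_1=\emptyset$. Let $e_i$ maximize $\Delta(e|\varphi_i)/d(e)$ over unselected light items, with ties broken by a fixed order, and let $\varphi_{i+1}=\varphi_i\cup\{(e_i,S(e_i))\}$. The policy GREEDY$(\lambda,\eta)$ selects $e_1,e_2,\dots$ until it overflows or exhausts $L$.

For $x\ge0$, ignoring the capacity, let $\theta(x)$ be the last $\varphi_i$ with $d(\varphi_i)\le x$. Define
$$\nu(x)=\max_{e\in L}\frac{\Delta(e|\theta(x))}{d(e)},\qquad\bar\nu(x)=\mathbf E[\nu(x)],\qquad I(x)=\int_0^x\bar\nu(y)\,dy.$$
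Empty maxima are $0$. By (1), every policy $\pi$ satisfies
$$\begin{aligned}\alpha\,\mathbf E[f(\theta(x)\cup A(\pi))-f(\theta(x))\mid\theta(x)]\le{}&\nu(x)\,\mathbf E[d(A(\pi)\cap L)\mid\theta(x)]\\&+\sum_{e\notin L}\Pr[e\in A(\pi)\mid\theta(x)]\,\Delta(e|\theta(x)).\end{aligned}\tag{2}$$
The rate $\bar\nu$ need not be monotone. By averaging, however, every $t>0$ has a *checkpoint* $x\in[t/2,t]$ with
$$t\,\bar\nu(x)\le2\big(I(t)-I(t/2)\big).\tag{3}$$

The following standard facts are proved in Appendix A.

**Lemma 2** *(i) If $\Psi\subseteq\Psi'$ are observations, then $\Psi'$ determines $\Psi$ and $\mathbf E[f(\Psi')-f(\Psi)\mid\Psi]\ge0$.*

*(ii) $\mathbf E[f(\theta(x))]\le I(x)\le\mathbf E\big[\sum_{i:\,d(\varphi_i)<x}\Delta(e_i|\varphi_i)\big]$.*

## 3. PADDED-MIX Policy

Algorithm 1 is the MIX policy of Parthasarathy (2020) with different parameters and with $1/n$ added to each weight. This padding adds at most $1$ to the weight of any set. It also ensures that $\theta(x)=\emptyset$ for $x\le1/n$.

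> **Algorithm 1** PADDED-MIX
>
> With probability $8/9$, run GREEDY$(1/4,1/n)$. Otherwise run SINGLETON.

### 3.1. Analysis of PADDED-MIX

**Theorem 3** *For $\alpha$-weak $f$ and stochastic costs, PADDED-MIX achieves factor $72\,\alpha^{-3}\exp(\sqrt{2a\ln n})$.*

**Proof outline:** Let $V(x)$ be the utility of the greedy run at time $x$, plus one attempt at a heavy item in a separate empty knapsack. Lemma 5 bounds $\mathrm{OPT}$ in terms of $V(x)$, and bounds $V$ at one time in terms of $V$ at any earlier time. We step backwards to a time below $1/n$, where $V\le M$. Every step loses a factor $\alpha$, while a longer step incurs a larger additive error. Balancing the two losses gives the theorem.

**Complete proof:** Use the notation of GREEDY$(1/4,1/n)$, and let $G$ be its expected utility. Define
$$U(x)=\max_{e\notin L}p(e)\Delta(e|\theta(x)),\qquad V(x)=\mathbf E[f(\theta(x))+U(x)].$$

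**Lemma 4** $I(1/4)\le2G$.

**Proof** A fixed set $A$ has $\Pr[C(A)>1]\le\mathbf E[\min\{C(A),1\}]\le\mu(A)$, as in Dean et al. (2008). If $d(\varphi_i)<1/4$, then $\mu(\varphi_{i+1})\le1/2$. So, given $S$, item $e_i$ is retained with a probability that is determined by $\varphi_i$ and is at least $1/2$. All other items contribute non-negatively to $G$. Now apply Lemma 2(ii). ∎

**Lemma 5** *For $0\le x\le y$,*
$$\alpha\,\mathrm{OPT}\le8V(x)+3\bar\nu(x),\tag{4}$$
$$\alpha\,V(y)\le V(x)+y\,\bar\nu(x).\tag{5}$$

**Proof** Let $A$ be the set retained by an optimal policy, and let $A^+$ also include its discarded item, if any. Always $\sum_{e\in A^+}\min\{C(e),1\}\le2$. Given $S$, the event $e\in A^+$ is independent of $C(e)$. Hence
$$\sum_e\Pr[e\in A^+\mid S]\,\mu(e)\le2,\qquad\Pr[e\in A\mid S]\le p(e)\Pr[e\in A^+\mid S].$$
It follows that $\mathbf E[d(A)\mid S]\le3$ and $\sum_{e\notin L}\Pr[e\in A^+\mid S]\le8$. The right side of (2) is therefore at most $3\nu(x)+8U(x)$. Taking expectations and using Lemma 2(i) gives (4).

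For (5), consider the policy that observes $\theta(y)$, finds a heavy item $e$ attaining $U(y)$, and selects it with probability $p(e)$. Its expected utility is $V(y)$. It selects all of $\theta(x)$, and its light items weigh at most $y$. For this policy the right side of (2) is at most $y\nu(x)+U(x)$. Taking expectations gives (5). ∎

**Proof [Theorem 3]** Let $m=\lceil\sqrt{2\ln n/a}\,\rceil+1$ if $\alpha<1$, and $m=\lceil\log_2n\rceil$ if $\alpha=1$. Put $t_0=1/4$ and $t_i=t_{i-1}\alpha^{m-i}/2$ for $1\le i\le m$. Then
$$t_m=2^{-m-2}\alpha^{m(m-1)/2}\le1/n.$$
Let $x_i$ be a checkpoint for $t_i$, and let $I_i=I(t_i)-I(t_i/2)$. The intervals $[t_i/2,t_i]$ have disjoint interiors, so $\sum_iI_i\le2G$. By (5) and (3),
$$\alpha V(x_{i-1})\le V(x_i)+4\alpha^{i-m}I_i.$$
Multiply by $\alpha^{m-i}$ and sum over $1\le i\le m$. Since $\theta(x_m)=\emptyset$, we have $V(x_m)\le M$, and so
$$\alpha^mV(x_0)\le M+4\sum_{i\ge1}I_i.$$
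Also $3\bar\nu(x_0)\le24I_0$. Thus (4) gives
$$\alpha^{m+1}\mathrm{OPT}\le8M+32\sum_{i\ge0}I_i\le72\left(\tfrac19M+\tfrac89G\right).$$
Finally, $\alpha^{-m-1}\le\alpha^{-3}\exp(\sqrt{2a\ln n})$. ∎

**Remark 6** Suppose our policy may use capacity $1+\varepsilon$, where $0<\varepsilon\le1/2$. Draw $x$ uniformly from $[0,\varepsilon/2]$, run greedy up to $\theta(x)$, and then attempt an item attaining $U(x)$. Given $S$, the light items cost at most $\varepsilon$ with probability at least $1/2$. So this policy has utility $G'$ at least half the average of $V$ on $[0,\varepsilon/2]$. Averaging (4) gives $\alpha\,\mathrm{OPT}\le16G'+12G/\varepsilon$. A mixture of the two policies therefore achieves factor $(16+12/\varepsilon)/\alpha$.

## 4. STOP-MIX Policy

Now let the costs be deterministic, and write them as $c(e)$. Delete all items of cost above $1$, so that $\mu=c$ and $p\equiv1$. Take $\lambda=1/2$. A feasible set then contains at most one heavy item.

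Algorithm 2 watches the heavy items during the greedy run and takes one if it becomes valuable enough. Greedy+Max (Yaroslavtsev et al., 2020) also adds one item to a greedy prefix, but it chooses the prefix in hindsight. An adaptive policy cannot do this, so we use a random threshold.

> **Algorithm 2** STOP-MIX
>
> Let $H=\lceil\log_2(4n^6/\alpha^2)\rceil$. Run one of the following, with probability proportional to its weight:
> - GREEDY$(1/2,1/n)$, with weight $41$;
> - GREEDY$(1/2,0)$, with weight $4$;
> - SINGLETON, with weight $2$;
> - STOP$(2^kM)$, with weight $1$ for each $k=0,\dots,H-1$.
>
> **Policy** STOP$(\Lambda)$: Follow GREEDY$(1/2,0)$. At each subrealization $\varphi$ reached, first check whether some heavy $b$ has $c(\varphi)+c(b)\le1$ and $\Delta(b|\varphi)\ge\Lambda$. If so, select $b$ and terminate.

### 4.1. Analysis of STOP-MIX

**Theorem 7** *For $\alpha$-weak $f$ and deterministic costs, STOP-MIX achieves factor*
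$$\frac{47+H}{\alpha}\le\frac{6\log_2n+2\log_2(1/\alpha)+50}{\alpha}.$$

**Proof outline:** We compare $\mathrm{OPT}$ with the best heavy marginal that is ever available during the greedy run. A random threshold recovers this quantity up to the logarithm of its range. The difficulty is that this range is not bounded in terms of $n$, because marginals can be huge on rare events. Lemma 8 shows that such events contribute little. Lemma 9 uses this to truncate the range at $2^HM$.

**Complete proof:** Let $\hat G$ and $G$ be the expected utilities of GREEDY$(1/2,1/n)$ and GREEDY$(1/2,0)$. In either run, an item started at weight below $1/2$ fits. By Lemma 2(ii), each of these utilities is at least the value of $I(1/2)$ for its own run. Applying (1) at $\emptyset$ shows that every policy $\pi$ satisfies
$$\mathbf E[f(\pi)]\le\mathbf E[f(E)]\le nM/\alpha.\tag{6}$$
In particular, we may assume $M>0$.

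**Lemma 8** *Let $\Psi$ be an observation of light items with $c(\Psi)\le2$ always. Let $R$ be an event determined by $\Psi$, with $\Pr[R]\le\alpha/(4n^5)$. Then*
$$\alpha\,\mathbf E\big[\mathbf 1_Rf(E)+\mathbf 1_{R^c}f(\Psi)\big]\le41\hat G+M.$$

**Proof** In this proof, $d,\theta,\nu,I$ refer to GREEDY$(1/2,1/n)$. Let $m=\lceil\log_2n\rceil$ and $t_i=2^{i-m-1}$ for $0\le i\le m$. Let $x_i$ be a checkpoint for $t_i$, so that $\sum_it_i\bar\nu(x_i)\le2\hat G$.

Set $\Theta_i=\theta(x_i)$ for $i\le m$ and $\Theta_{m+1}=\Theta_m\cup\Psi$. These observations are nested, and $\Theta_0=\emptyset$. We have $d(\Theta_{m+1})\le4$, and $d(\Theta_{k+1})\le8t_k$ for every $k\le m$.

By Lemma 2(i), replacing $f(\Psi)$ with $f(\Theta_{m+1})$ can only increase the left side of the claim. For $x\le1/2$, (2) and Lemma 2 give $\alpha\,\mathbf E[f(\Theta_{m+1})]\le\hat G+4\bar\nu(x)$. Averaging over $x\in[0,1/2]$ gives $\alpha\,\mathbf E[f(\Theta_{m+1})]\le9\hat G$. It remains to show that
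$$\alpha\,\mathbf E\big[\mathbf 1_R\,(f(E)-f(\Theta_{m+1}))\big]\le32\hat G+M.\tag{7}$$

Let $p_i=\Pr[R\mid\Theta_i]$. This is a martingale with $p_0=\Pr[R]$. For $0\le i\le m$, define a comparison policy $\pi_i$:

1. Observe $\Theta_i$. Terminate unless $0<p_i\le4^ip_0$.
2. For $k=i,\dots,m$: if $p_k\ge4^{k-i}p_i$, observe $\Theta_{k+1}$; otherwise terminate.
3. If $R$ has occurred, select all of $E$.

Let $R_i$ be the event that $\pi_i$ reaches step 3 and $R$ occurs. On $R$, an index $i\le m$ minimizing $4^{-i}p_i$ passes every test. Hence $R=\bigcup_iR_i$.

Apply (1) to $\pi_i$ conditionally on $\Theta_i$. By Markov's inequality, round $k$ of step 2 makes its observation with conditional probability at most $4^{i-k}$. So the items of step 2 have expected weight at most $\sum_{k\ge i}4^{i-k}\cdot8t_k\le16t_i$. They contribute at most $16t_i\nu(x_i)$ to the right side of (1).

Step 3 selects items with conditional probability at most $4^mp_0$. Each $\Delta(e|\Theta_i)$ is at most $\mathbf E[f(E)-f(\Theta_i)\mid\Theta_i]$, whose mean is at most $nM/\alpha$ by (6). The expected gain of step 2 is non-negative, so
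$$\alpha\,\mathbf E\big[\mathbf 1_{R_i}(f(E)-f(\Theta_{m+1}))\big]\le16t_i\bar\nu(x_i)+4^mp_0n^2M/\alpha.$$

Each $R_i$ is determined by $\Theta_{m+1}$, and $\mathbf E[f(E)-f(\Theta_{m+1})\mid\Theta_{m+1}]\ge0$. Summing over $i$ therefore bounds the left side of (7). Since $(m+1)4^m\le4n^3$, the sum is at most $32\hat G+M$. ∎

From now on, the greedy notation refers to GREEDY$(1/2,0)$. Let
$$Y=\max\{\Delta(b|\varphi_i):\ i\ge1,\ b\text{ heavy},\ c(\varphi_i)+c(b)\le1\}.$$
Let $T(\Lambda)$ be the expected utility of STOP$(\Lambda)$. This policy selects a heavy item whenever $Y\ge\Lambda$, so
$$T(\Lambda)\ge\Lambda\Pr[Y\ge\Lambda].\tag{8}$$

**Lemma 9** $\alpha\,\mathrm{OPT}\le41\hat G+4G+M+\mathbf E[\min\{Y,2^HM\}]$.

**Proof** Put a heavy item $b$ in class $j\ge1$ if $2^{-j-1}\le1-c(b)<2^{-j}$, and in class $\infty$ if $c(b)=1$. Let $x_j$ be a checkpoint for $2^{-j-1}$, with the conventions $x_\infty=2^{-\infty}=0$. By (3),
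$$\sum_j2^{-j}\bar\nu(x_j)\le4G.$$
Let $Y_j$ be the largest value of $\Delta(b|\theta(x_j))$ in class $j$. Every item of class $j$ fits after $\theta(x_j)$, so $Y_j\le Y$.

Let $\pi^*$ be an optimal policy that is deterministic and never overflows. Let $P$ be its observation before it selects a heavy item, and let $J$ be the class of that item. If it selects none, let $P$ be its final observation and set $J=0$, with $x_0=Y_0=0$. Since $P$ determines $J$, the union $\Psi=P\cup\theta(x_J)$ is an observation. It consists of light items and costs at most $2$.

Let $X=f(\Psi\cup A(\pi^*))-f(\Psi)$ and $R=\{Y_J>2^HM\}$. By (8) and (6),
$$\Pr[R]\le\frac{n}{\alpha2^H}\le\frac{\alpha}{4n^5}.$$
Lemmas 2(i) and 8 now give
$$\alpha\,\mathrm{OPT}\le\alpha\,\mathbf E[f(\Psi)+X]\le41\hat G+M+\alpha\,\mathbf E[X\mathbf 1_{R^c}].\tag{9}$$

Fix a class $j$. Let $\pi_j$ follow $\pi^*$, but terminate just before it would select a heavy item of another class or exceed a light cost of $2^{-j}$. If $J=j$, then $\pi_j$ completes the run of $\pi^*$. Otherwise it selects no heavy item. Let $P_j$ be its observation before any heavy item. Then
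$$f(\theta(x_j)\cup A(\pi_j))-f(\theta(x_j))=\big[f(\theta(x_j)\cup P_j)-f(\theta(x_j))\big]+X\mathbf 1_{J=j}.$$
The bracket has non-negative mean given $\theta(x_j)$. So (2) yields
$$\alpha\,\mathbf E[X\mathbf 1_{J=j}\mid\theta(x_j)]\le2^{-j}\nu(x_j)+\Pr[J=j\mid\theta(x_j)]\,Y_j.$$
Multiply by the indicator of $Y_j\le2^HM$, which is determined by $\theta(x_j)$. Take expectations and sum over the classes. As $X=0$ when $J=0$, we obtain
$$\alpha\,\mathbf E[X\mathbf 1_{R^c}]\le4G+\mathbf E[\min\{Y,2^HM\}].$$
Together with (9), this proves the lemma. ∎

**Proof [Theorem 7]** By (8),
$$\mathbf E[\min\{Y,2^HM\}]\le M+\sum_{k=0}^{H-1}2^kM\Pr[Y\ge2^kM]\le M+\sum_{k=0}^{H-1}T(2^kM).$$
Lemma 9 gives $\alpha\,\mathrm{OPT}\le41\hat G+4G+2M+\sum_{k<H}T(2^kM)$. The right side is $47+H$ times the expected utility of STOP-MIX. ∎

## 5. Hardness of Approximation

Call a factor $\rho(n)$ *hard* if it is NP-hard to distinguish $\mathrm{OPT}\le v$ from $\mathrm{OPT}\ge1.1\rho(n)v$, for a given $v\ge1$.

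Our instances have polynomial-size descriptions and polynomially bounded utilities. In polynomial time, one can compute $\Delta$ exactly and sample the priors. The value of an efficient policy can therefore be estimated by simulation. So no polynomial-time policy achieves a hard factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Throughout this section $\alpha$ is fixed, and constants in $O(\cdot)$ may depend on it. We describe utilities using hidden variables that $S$ might not determine. Replacing the utility by its conditional expectation given $S$ changes no expected gain, so this stays within the model.

Both reductions hide useful advice in the states of *key* items, by additive secret sharing. Hidden advice also appears in the hardness proof of Golovin and Krause (2011) for utilities with no adaptive submodularity. Here the main task is to maintain (1) at every subrealization.

### 5.1. The Amplifier

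Fix a rational $\gamma\in(0,1)$ and integers $m,s\ge1$. Put $K=\lceil2\gamma^{-m}\rceil$ and $\Gamma_0=0$. For $1\le i\le m$, put $n_i=sK^{i-1}$ and $\Gamma_i=\frac{1-\gamma}2\gamma^{1-i}$. Write $N=n_m$ and $\Gamma=\Gamma_m$. Define
$$h(k)=\sum_{i=1}^m\min\{k/n_i,1\},\qquad g(k)=\sum_{i=1}^m(\Gamma_i-\Gamma_{i-1})\min\{k/n_i,1\}.$$
Both functions are concave, non-decreasing, zero at $0$, and constant from $N$ onwards. Their maxima are very different: $h(N)=m$, while $g(N)=\Gamma$ is exponential in $m$. Write $h'(k)=h(k+1)-h(k)$, and similarly $g'$. The next lemma is proved in Appendix A.

**Lemma 10** *For integers $0\le k\le y$:*

*(a) $\gamma g(y)\le g(k)+(1-\gamma)(y-k)h'(k)$;*

*(b) $g'(y)\le h'(k)$ if $y\ge Kk$;*

*(c) $h(1)+g(1)\le3/s$.*

For a deterministic set function $T$, write $T(e|A)=T(A\cup\{e\})-T(A)$. Say that $T$ *has ratio* $\gamma$ if it is non-decreasing and, for all $A_0\subseteq A$,
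$$\gamma\,(T(A)-T(A_0))\le\sum_{e\in A}T(e|A_0).$$
This property is preserved by non-negative combinations.

**Lemma 11** *Let $W$ be non-decreasing and submodular, and let $z$ be additive with non-negative integer weights. Suppose that neither depends on item $b$, and that $W(e|A)\ge z(e)h'(z(A))$ whenever $e\notin A$. Then $T(A)=W(A)+\mathbf 1_{b\in A}\,g(z(A))$ has ratio $\gamma$.*

**Proof** Clearly $T$ is non-decreasing. Both $W$ and $W+g\circ z$ are submodular, which settles the case $b\notin A\setminus A_0$. Otherwise let $Z=\sum_{e\in A}W(e|A_0)$. Then $W(A)-W(A_0)\le Z$, and Lemma 10(a) gives $\gamma g(z(A))\le g(z(A_0))+(1-\gamma)Z$. So $\gamma(T(A)-T(A_0))\le Z+g(z(A_0))$, which is the sum of the marginals. ∎

### 5.2. Deterministic Knapsack

**Theorem 12** *For every fixed $\alpha\in(0,1)$, the factor $(\log_2n)/(9\alpha)$ is hard for $\alpha$-weak functions with deterministic costs.*

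**Proof outline:** There are about $\log_2n$ levels. Each is worth twice as much as the previous one and is half as likely to be active. Inspecting a level leaves no room for the heavy items of earlier levels. This is the double-or-nothing martingale known from prophet inequalities for dependent variables (Hill and Kertz, 1983). A small set cover lets a policy learn cheaply when to stop. The amplifier makes the utility of light items negligible.

**Complete proof:** We reduce from Set Cover (Karp, 1972): given $q$ subsets of a universe $\mathcal U$ and $w\le q$, decide whether $w$ of them cover $\mathcal U$. By duplicating sets, assume that $q$ is large.

*Parameters.* Let $t=\lceil1/\alpha\rceil-1$, so that $1/(2\alpha)\le t<1/\alpha$. Fix a rational $\gamma\in[t\alpha,1)$. Let $\ell=\lceil\log_2q\rceil$ and $s=2^\ell$. Let $m$ be least such that $\Gamma\ge t(\ell m+3)$. Then $m=O(\log\ell)$ and $N=2^{\ell+O(\log^2\ell)}$.

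*Items and costs.* Let $Q=4(w+1)(N+1)$, $c_j=Q^{j-\ell-1}$ and $\delta_j=(Q/4-1/2)c_j$. Each level $j\in\{1,\dots,\ell\}$ contains:

- $N$ *helpers*, each of cost $c_j$;
- one *key* for each of the $q$ sets, of cost $(N+1)c_j$;
- heavy items $b_{j,1},\dots,b_{j,t}$, each of cost $1-\delta_j$.

Thus $n=\ell(N+q+t)$ and $\log_2n=(1+o(1))\ell$.

*States.* Draw $J\in\{1,\dots,\ell\}$ with $\Pr[J\ge j]=2^{1-j}$. Independently, draw $\iota_1,\dots,\iota_\ell$ uniformly and independently from $\{1,\dots,t\}$. The *secret* of level $j$ is the pair $(\min\{J,j+1\},\iota_j)$, encoded in $\mathbb Z_{\ell t}$. Using fresh randomness for each level, give each point of $\mathcal U$ a share in $\mathbb Z_{\ell t}$, uniformly subject to the shares summing to the secret. Any proper subset of a level's shares is uniform, and is independent of all secrets and of the other levels' shares.

A key shows its level's shares at the points of its set. A helper of level $j$ shows whether $J\ge j$. Heavy items have constant states.

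*Utility.* Let $k_j$ count the selected helpers of level $j$, and let $\chi_j$ indicate that $b_{j,\iota_j}$ is selected. With $u(k,\chi)=h(k)+\chi g(k)$, define
$$f=\sum_{j\le J}2^{j-1}u(k_j,\chi_j)+\sum_{j>J}2^{j-1}u(\min\{k_j,1\},\chi_j).$$

**Lemma 13** *The function $f$ is $\alpha$-weak.*

**Proof** By Lemma 11, $u(k_j,\chi_j)$ has ratio $\gamma$. So does $u(\min\{k_j,1\},\chi_j)$. Indeed, at a base set with $k_j\ge1$, only one item can change its value. At a base set with $k_j=0$, it has the same single-item marginals as $u(k_j,\chi_j)$, and no larger gains. Hence $f$ has ratio $\gamma$ for every value of the hidden variables.

Fix $\varphi$ and an item $e$ of level $j$. If $\varphi$ contains a helper of level $j$, it reveals whether $J\ge j$. If not, the realized marginal $f(e|dom(\varphi))$ does not depend on $J$. Either way, this marginal is a non-negative function of $\varphi$ and $\iota_j$. Given $\varphi$, the index $\iota_j$ is either known or uniform. So the realized marginal is at most $t\Delta(e|\varphi)$.

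Therefore $\gamma(f(\varphi\cup A)-f(\varphi))\le t\sum_{e\in A}\Delta(e|\varphi)$ for every $A$ and every outcome consistent with $\varphi$. Taking expectations proves (1), since $\gamma/t\ge\alpha$. ∎

**Lemma 14** *If $w$ sets cover $\mathcal U$, then $\mathrm{OPT}\ge\Gamma\ell/2$. Otherwise $\mathrm{OPT}\le2\Gamma/t$.*

**Proof** Given a cover, select its keys at levels $j=1,2,\dots$ until the secret shows that $J=j$. Then select the helpers of level $j$ and the item $b_{j,\iota_j}$. The earlier keys cost at most $(Q/4)c_j/(Q-1)\le c_j/2$. The keys and helpers of level $j$ cost $(Q/4-1)c_j$. So the heavy item fits, and the expected utility is at least $\Gamma\,\mathbf E[2^{J-1}]=\Gamma(\ell+1)/2$.

Now suppose there is no such cover. Fix a deterministic policy that never overflows. By Lemma 10(c), its expected utility is at most
$$\ell m+3+\Gamma\sum_j2^{j-1}\Pr[J\ge j,\ \chi_j=1].\tag{10}$$

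Consider a subrealization $\psi$ at which the policy selects a heavy item $b_{j,i}$. Then $c(\psi)\le\delta_j$. So $\psi$ contains no item of a higher level and at most $w$ keys of level $j$. Those keys miss a share. On the event $J\ge j$, neither the lower secrets nor the helper states in $\psi$ depend on $J$. Hence
$$2^{j-1}\Pr[\psi\subseteq S,\ J\ge j,\ \iota_j=i]=\tfrac1t\Pr[\psi\subseteq S\mid J=\ell].$$
Only one heavy item fits, so the events $\psi\subseteq S$ for different such $\psi$ are disjoint. Thus (10) is at most $\ell m+3+\Gamma/t\le2\Gamma/t$. ∎

**Proof [Theorem 12]** The reduction takes polynomial time, and its output is $\alpha$-weak by Lemma 13. The gap in Lemma 14 is $t\ell/4\ge(1-o(1))(\log_2n)/(8\alpha)$. For large $q$, this exceeds $1.1(\log_2n)/(9\alpha)$. ∎

### 5.3. Stochastic Knapsack

**Theorem 15** *For every fixed $\alpha\in(0,1)$, the factor $\exp(\frac17\sqrt{a\ln n})$ is hard for $\alpha$-weak functions with independent costs, even if each cost takes at most two values.*

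**Proof outline:** Helpers of higher levels make every heavy item valuable, but they do not fit together with it. At one secret level, the level's own helpers also work, and they do fit. Keys reveal this level, but each key risks an overflow, so a policy cannot try many. Inequality (1) ignores the capacity, and without the capacity the secret is worth little. A small reward for finding shares is therefore enough to maintain (1).

**Complete proof:** We use the gap established by Feige (1998, Theorem 5.3 and its proof). Given $q$ subsets of $\mathcal U$ and $w\le q$, it is NP-hard to distinguish between the following cases.

- YES: some $w$ sets cover $\mathcal U$.
- NO: every $w$ sets cover at most $0.64|\mathcal U|$ points.

In the NO case, averaging shows that any collection of at most $3w/2$ sets covers at most $0.96|\mathcal U|$ points. As before, assume that $q$ is large.

*Parameters.* Fix a rational $\gamma\in(\alpha,\alpha^{0.9}]$ and write $a'=\ln(1/\gamma)\ge0.9a$. Use the amplifier with $m=\lceil\sqrt{\ln q/a'}\,\rceil$ and $s=K$. Let $\ell=\lceil\sqrt\Gamma\,\rceil$ and $r=m^{50}$. The instance will have $n=\ell(N+1)+q$ items. Since $N=K^m=\exp(a'm^2+O(m))$,
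$$n=q^{1+o(1)},\qquad\ln\Gamma=(1+o(1))\sqrt{a'\ln n}.\tag{11}$$
For large $q$ we also have
$$K\ge m,\qquad\alpha(1+1/m)\le\gamma(1-1/\ell).\tag{12}$$
Choose rationals $\xi,\omega\in(0,1)$ of polynomial bit length with
$$\Gamma^{-1/3}\le\xi^w\le2\Gamma^{-1/3},\qquad\frac1{4r}\le\omega^{|\mathcal U|}\le\frac1{2r}.$$

*Items and costs.* Let $c_j=(N+q+1)^{j-\ell-2}$. Each level $j\in\{1,\dots,\ell\}$ has $N$ helpers of cost $c_j$ and one heavy item $b_j$ of cost $1-(N+q)c_j$. There is also one key for each of the $q$ sets. A key costs $c_0$ with probability $\xi$, and $2$ otherwise. A feasible set containing $b_j$ contains no other heavy item and no helper above level $j$.

*States.* Draw $r$ independent uniform shares from $\mathbb Z_\ell$. Let $J\in\{1,\dots,\ell\}$ be their sum modulo $\ell$. Independently, *mark* each pair $(v,i)\in\mathcal U\times\{1,\dots,r\}$ with probability $1-\omega$. A key shows all marks at the points $v$ of its set, and it shows share $i$ if one of these pairs $(v,i)$ is marked. All other items have constant states.

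Let $D(A)$ be the number of distinct shares shown by $A$. If $D(\psi)<r$, then $\Pr[\psi\subseteq S\mid J=j]$ does not depend on $j$. We call this property *secrecy*.

*Utility.* Let $k_j$ count the selected helpers of level $j$, and let $x_j=\sum_{i>j}k_i$. For $\sigma\in\{0,1\}$, define
$$T_j^\sigma(A)=m\,h(k_j)+m\,h(Kx_j)+\mathbf 1_{b_j\in A}\;g(\sigma k_j+Kx_j).$$
With $\sigma_j=\mathbf 1_{J=j}$, let
$$f=\sum_{j=1}^\ell T_j^{\sigma_j}+\kappa D,\qquad\kappa=\frac{\Gamma\lceil\log_2(n+1)\rceil}{(1-\gamma)\ell}.$$

**Lemma 16** *The function $f$ is $\alpha$-weak.*

**Proof** Clearly $f$ is non-decreasing and $f(\emptyset)=0$. The breakpoints of $h$ are multiples of $K$, so $h(Kx+K)-h(Kx)=Kh'(Kx)$ for every integer $x\ge0$. Lemma 11 with $z=\sigma k_j+Kx_j$ now shows that each $T_j^\sigma$ has ratio $\gamma$.

Suppose a key has $y$ points not covered by the keys in $\varphi$. Its expected marginal for $D$ is then $(r-D(\varphi))(1-\omega^y)$, which does not increase as $\varphi$ grows. So $D$ satisfies (1) with ratio $1$.

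Fix $\varphi$ and a deterministic policy $\pi$, and condition on $\varphi\subseteq S$ throughout. If $D(\varphi)=r$, then $J$ is known and $D$ cannot grow, so (1) follows from $\gamma\ge\alpha$. Assume that $D(\varphi)<r$. Put
$$A_0=dom(\varphi),\qquad A=A_0\cup A(\pi),\qquad\Omega=\{D(A)=r\}.$$
Apply secrecy to $\varphi$ and to each possible final subrealization outside $\Omega$. It follows that $J$ is uniform and independent of $\Omega$, and that $J$ is independent of $A$ given $\Omega^c$. Define
$$X_j^\sigma=T_j^\sigma(A)-T_j^\sigma(A_0),\qquad Z_j^\sigma=\sum_{e\in A}T_j^\sigma(e|A_0),\qquad Z_j=\Big(1-\frac1\ell\Big)Z_j^0+\frac1\ell Z_j^1.$$
Then $\gamma X_j^\sigma\le Z_j^\sigma$. Let $\bar D=\mathbf E[D(A)-D(A_0)]$, and note that $\bar D\ge\Pr[\Omega]$. The right side of (1) is at least $\sum_j\mathbf E[Z_j]+\kappa\bar D$. So it suffices to prove
$$\alpha\sum_j\mathbf E[X_j^{\sigma_j}]\le\sum_j\mathbf E[Z_j]+(1-\alpha)\kappa\Pr[\Omega].\tag{13}$$

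*Outside $\Omega$.* Independence gives
$$\alpha\,\mathbf E[X_j^{\sigma_j}\mathbf 1_{\Omega^c}]\le\mathbf E[Z_j^{\sigma_j}\mathbf 1_{\Omega^c}]=\mathbf E[Z_j\mathbf 1_{\Omega^c}].$$

*On $\Omega$.* Evaluate $k_j$ and $x_j$ at $A_0$. Call level $j$ *good* if $k_j\le x_j$, and *bad* otherwise. A bad level has $x_{j-1}+1\ge2(x_j+1)$, so at most $\log_2(n+1)$ levels are bad.

At a good level, every item satisfies $T_j^1(e|A_0)\le(1+1/m)T_j^0(e|A_0)$. There are three cases to check.

- For $b_j$, concavity gives $g(k_j+Kx_j)\le(1+1/K)g(Kx_j)$, and $K\ge m$.
- For a helper of level $j$, the marginal under $T_j^0$ is $mh'(k_j)$. Under $T_j^1$ it is larger by at most $g'(k_j+Kx_j)$, which is at most $h'(k_j)$ by Lemma 10(b).
- For a higher helper, concavity of $g$ shows that the marginal under $T_j^1$ is no larger than under $T_j^0$.

By (12), we get $\alpha X_j^0\le Z_j$ for all $j$, and $\alpha X_j^1\le Z_j$ for good $j$. Since $0\le T_j^1-T_j^0\le\Gamma$, we also have $X_j^1\le X_j^0+\Gamma$ for all $j$. Hence, in every outcome,
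$$\alpha\sum_jX_j^{\sigma_j}\le\sum_jZ_j+\Gamma\,\mathbf 1_{J\text{ is bad}}.$$
The set of bad levels is fixed by $\varphi$, and $J$ is independent of $\Omega$. So on $\Omega$ the last term contributes at most
$$\Pr[\Omega]\cdot\frac{\Gamma\log_2(n+1)}{\ell}\le(1-\gamma)\kappa\Pr[\Omega]\le(1-\alpha)\kappa\Pr[\Omega].$$
Adding the two cases proves (13). ∎

**Lemma 17** *In the YES case, $\mathrm{OPT}\ge\Gamma^{2/3}/2$. In the NO case, $\mathrm{OPT}\le\Gamma^{1/2}m^{O(1)}$.*

**Proof** In the YES case, select the $w$ keys of a cover. All are retained with probability $\xi^w$. Independently, they show every share with probability at least $1-r\omega^{|\mathcal U|}\ge1/2$. Then select the helpers of level $J$ and the item $b_J$. They fit, and they yield utility at least $\Gamma$.

In the NO case, let $A$ be the set retained by any policy, and let $\Omega=\{D(A)=r\}$. If $b_j\in A$, then $x_j=0$. Therefore
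$$f(A)\le2\ell m^2+\kappa r+\Gamma\,\mathbf 1_{b_J\in A}.$$
After fixing costs and coin tosses, secrecy gives $\Pr[b_J\in A,\ \Omega^c]\le1/\ell$. It remains to bound $\Pr[\Omega]$.

The policy retains more than $3w/2$ keys with probability at most $\xi^{3w/2}\le3\Gamma^{-1/2}$. Otherwise its retained keys cover at most $0.96|\mathcal U|$ points. List the points in the order in which retained keys first cover them, followed by the remaining points, breaking ties by a fixed order. Each point in this list is chosen without reference to its own marks or to those of later points. So the mark vectors in this order are still independent and have their original distribution. The first $\lfloor0.96|\mathcal U|\rfloor$ of them include all $r$ indices with probability at most
$$\big(1-(4r)^{-0.96}\big)^r\le\exp(-r^{0.04}/4)=\exp(-m^2/4).$$
For large $q$ this is at most $1/\Gamma$. Altogether,
$$\mathrm{OPT}\le2\ell m^2+\kappa r+\Gamma/\ell+3\Gamma^{1/2}+1.$$
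This is at most $\Gamma^{1/2}m^{O(1)}$, because $\ell=\lceil\sqrt\Gamma\,\rceil$ and $\log n=O(m^2)$. ∎

**Proof [Theorem 15]** The reduction takes polynomial time, and its output is $\alpha$-weak by Lemma 16. By Lemma 17 and (11), the gap is at least
$$\Gamma^{1/6-o(1)}\ge\exp\Big(\big(\tfrac16-o(1)\big)\sqrt{0.9\,a\ln n}\Big).$$
The theorem follows because $\sqrt{0.9}/6>1/7$. ∎

## Appendix A. Proofs of Lemmas 2 and 10

**Proof [Lemma 2]** (i) Running the policy for $\Psi$ on the states recorded in $\Psi'$ reproduces $\Psi$. Now run the policy for $\Psi$ followed by the policy for $\Psi'$, skipping repeated selections. This ends at $\Psi'$. A node with subrealization $\varphi$ is reached exactly when $\varphi\subseteq S$. So an item $e$ selected there has conditional expected gain $\Delta(e|\varphi)\ge0$. Sum over the nodes of the second stage.

(ii) On the interval $[d(\varphi_i),d(\varphi_{i+1}))$, the rate $\nu$ equals $\Delta(e_i|\varphi_i)/d(e_i)$. It is zero once $L$ is exhausted. Hence, in every outcome,
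$$\sum_{i:\,d(\varphi_{i+1})\le x}\Delta(e_i|\varphi_i)\le\int_0^x\nu(y)\,dy\le\sum_{i:\,d(\varphi_i)<x}\Delta(e_i|\varphi_i).$$
The event $d(\varphi_{i+1})\le x$ is determined by $\varphi_i$, so the left sum has mean $\mathbf E[f(\theta(x))]$. Take expectations. ∎

**Proof [Lemma 10]** If $k\ge N$, then $g$ is constant from $k$ onwards, and (a) and (b) are immediate. Otherwise let $i$ be least with $k<n_i$, so that $h'(k)\ge1/n_i$. We have $\Gamma\le(1-\gamma)K/4$ and $K\ge2$. So the terms of $g$ with index above $i$ have total slope at most
$$\frac{(1-\gamma)K}4\sum_{l>i}\frac1{n_l}\le\frac{1-\gamma}{2n_i}.\tag{14}$$

Suppose $i=1$. The first term of $g$ has slope at most $(1-\gamma)/(2n_1)$. So $g$ has slope at most $(1-\gamma)/n_1\le(1-\gamma)h'(k)$ everywhere, which gives (a) and (b). This bound also gives $g(1)\le1/s$. Together with $h(1)\le2/s$, it proves (c).

Suppose $i\ge2$. Then $k\ge n_{i-1}$, so $g(k)\ge\Gamma_{i-1}$. By (14),
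$$g(y)\le g(k)+(\Gamma_i-\Gamma_{i-1})+(1-\gamma)(y-k)h'(k).$$
Multiply by $\gamma$ and use $\gamma(\Gamma_i-\Gamma_{i-1})=(1-\gamma)\Gamma_{i-1}\le(1-\gamma)g(k)$ to obtain (a). If $y\ge Kk$, then $y\ge n_i$. Only terms with index above $i$ then contribute to $g'(y)$, so (14) gives (b). ∎
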